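# The Arithmetic of Statistical Solvability: Only Rules That Can Add Likelihoods Are Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genin and Kelly showed that the weak topology determines which hypotheses are verifiable, and which problems are solvable, from random samples. Their methods count frequencies. Many familiar methods instead score each hypothesis by aggregating the weighted likelihoods of its worlds, for example by summing, tempering or maximizing. We determine exactly which aggregation rules can replace the counting methods, among all rules that are monotone, homogeneous, and subadditive up to a constant. A rule solves every solvable problem on every precompact discrete model iff it can reproduce sums of arbitrarily many terms up to a fixed factor. The lower bound comes from a single compact model, in which the question is whether a coin has bias $1/4$ or $3/4$. Majority vote answers it with exponentially small error. Every rule that cannot add fails in some world, with chance tending to one along a subsequence, however its weights are chosen. In particular, no tempered posterior with exponent other than one is consistent on that model, for any sequence of priors.

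## 1 Universality for Propositional Information

In the propositional setting, an inquirer receives true information that excludes some possible worlds. The information states form a countable basis for a topology, and a problem is solvable in the limit iff each of its answers is a countable union of locally closed sets [2; 11, Theorem 1.3].

Baltag, Gierasimczuk and Smets [2] strengthened that characterization by prescribing the form of the solution. Order the worlds by plausibility, discard those excluded by the information, and believe whatever holds in all sufficiently plausible survivors. That rule is *universal*: for every solvable problem, some ordering turns it into a solution. It compares worlds, but never pools their plausibilities.

Genin and Kelly [11] carried the topological characterization over to random samples. We ask how far their theorems can be strengthened in the same way. Here the analogy between the two kinds of information ends. Within a broad class of rules, those that are universal for statistical information are exactly those that can imitate addition.

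## 2 Rules for Statistical Information

### 2.1 Samples and Worlds

Let $\Omega$ be a countable sample space with the discrete topology. A *model* is a set $W$ of probability measures on $\Omega$, called *worlds*. A sample $x\in\Omega^n$ has *likelihood* $\mu^n(x)$ in world $\mu$. A *problem* is a countable partition $\mathcal Q$ of $W$ into Borel *answers*, and $\mathcal Q_\mu$ is the answer containing $\mu$. A *method* is a family of maps $\lambda_n$ from $\Omega^n$ to subsets of $W$.

This setting satisfies all the assumptions of [11]: the singletons form a countable clopen basis, so every method is feasible. The weak topology coincides with the topology of total variation. Call $W$ *precompact* iff it is totally bounded in total variation.

### 2.2 Aggregators

Let $I$ be a measurable space and let $C\ge1$. A *$C$-aggregator* on $I$ assigns a value $N(f)\in[0,\infty]$ to every measurable $f:I\to[0,\infty)$, subject to three conditions.

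- **A1.** If $f\le g$, then $N(f)\le N(g)$.
- **A2.** $N(0)=0$, and $N(af)=aN(f)$ for $a>0$.
- **A3.** $N(f\vee g)\le C\max\{N(f),N(g)\}$, where $\vee$ is the pointwise maximum.

Think of $f$ as a list of weighted likelihoods. A1 says that higher likelihoods never lower a score. A2 reflects the fact that likelihoods matter only up to a common factor. A3 says that a disjunction cannot outscore both disjuncts by more than a fixed factor. No symmetry, convexity or continuity is assumed.

**Example 2.1.** For a measure $\pi$ on $I$, possibly infinite, and $0<\beta<\infty$, the functional $N(f)=(\int f^\beta d\pi)^{1/\beta}$ is a $2^{1/\beta}$-aggregator. It ranks hypotheses as the *tempered posterior* with exponent $\beta$ does. The case $\beta=1$ is Bayes' rule. For $\beta=\infty$, put $N(f)=\sup f$, which gives penalized maximum likelihood.

**Example 2.2.** Every monotone, homogeneous, subadditive functional is a $2$-aggregator. Examples are the upper integral $\sup_{\pi\in\Pi}\int f\,d\pi$ over a set of priors, and the *top-$k$* aggregator $\sup_{|J|\le k}\sum_{\iota\in J}f(\iota)$.

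**Example 2.3.** On $I=\mathbb N$, the *rank aggregator* $N(f)=\sup_{y>0}\,y\cdot\#\{\iota:f(\iota)\ge y\}$ is a $2$-aggregator.

A *rule* $\mathcal R$ is a class of $C$-aggregators, for some common constant $C$.

### 2.3 Likelihood Methods

A *likelihood method* chooses, for each sample size $n$, an aggregator $N_n$ on a space $I_n$, a measurable assignment $\iota\mapsto\mu_\iota$ of worlds to indices, and measurable weights $w_n:I_n\to[0,\infty)$. A world may be assigned to many indices or to none. The *score* of answer $A$ is
$$\mathsf{sc}_n(A\mid x)=N_n\big(\iota\mapsto w_n(\iota)\,\mathbf 1_A(\mu_\iota)\,\mu_\iota^n(x)\big).$$
The method outputs the answer whose score strictly exceeds all others, and outputs $W$ if there is none. It *follows* $\mathcal R$ iff every $N_n$ belongs to $\mathcal R$.

All these choices may depend on the model, the problem and the sample size, but not on the sample itself. Thus improper priors, sieves and penalties that change with $n$ are allowed.

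## 3 Statistical Universality

We use the success criteria of [11]. A method *solves $\mathcal Q$ in chance* iff $\mu^n[\lambda_n=\mathcal Q_\mu]\to1$ in every world $\mu$. It solves $\mathcal Q$ *almost surely* iff, in every world, it almost surely outputs $\mathcal Q_\mu$ from some sample size on.

A method with outputs in $\{H,W\}$ is an *$\alpha$-verifier in chance* of $H$ iff $\mu^n[\lambda_n=H]$ is always at most $\alpha$ when $\mu\notin H$, and tends to one when $\mu\in H$. It is an *almost sure $\alpha$-verifier* iff $\sum_n\mu^n[\lambda_n=H]\le\alpha$ when $\mu\notin H$, and it almost surely settles on $H$ when $\mu\in H$.

**Theorem 3.1** (Genin and Kelly [11, Theorems 4.1 and 4.3]). *In both the in-chance and the almost sure senses, $H$ has an $\alpha$-verifier for every $\alpha>0$ iff $H$ is open, and $\mathcal Q$ has a solution iff every answer is a countable union of closed sets.*

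A verifier of $H$ *follows* $\mathcal R$ iff it outputs $H$ exactly when some fixed likelihood method for $\{H,H^{\mathsf c}\}$ that follows $\mathcal R$ does. Say that $\mathcal R$ is *universal* iff, in every precompact model on a countable sample space:

- **U1.** every open hypothesis has, for every $\alpha>0$, an almost sure $\alpha$-verifier that follows $\mathcal R$;
- **U2.** every solvable problem has an almost sure solution that follows $\mathcal R$.

Say that an aggregator $N$ is *$(m,c)$-additive* iff there are nonnegative measurable functions $f_1,\dots,f_m$, with disjoint supports, such that
$$\sum_{i=1}^m a_i\;\le\;N\Big(\sum_{i=1}^m a_if_i\Big)\;\le\;c\sum_{i=1}^m a_i\qquad\text{for all }a_1,\dots,a_m\ge0.$$
Such an aggregator can imitate Bayes' rule on $m$ worlds to within the factor $c$. The property is preserved when $m$ is decreased or $N$ is rescaled.

Finally, say that $\mathcal R$ is *decomposable* iff there is an operation $\oplus$ such that $N(f+g)=N(f)\oplus N(g)$ for all $N\in\mathcal R$ and all $f,g$ with disjoint supports. For such a rule, the scores of two incompatible hypotheses determine the score of their disjunction.

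## 4 Results

The main result is a lower bound. An easy problem can demand arbitrarily much addition from a likelihood method.

**Theorem 4.1.** *Let $m_1,m_2,\dots$ be any positive integers. There is a compact model $W^*$ on a countable sample space, partitioned into clopen hypotheses $H_0,H_1$, with the following properties.*

1. *Some method outputs the true answer with chance at least $1-e^{-n/8}$, in every world and at every sample size $n$.*
2. *Consider any likelihood method, and let its $n$th aggregator $N_n$ be a $C_n$-aggregator. Suppose that, for infinitely many $n$, $C_n\le m_n$ and $N_n$ is not $(m_n,12C_n^3)$-additive. Then there are $t\in\{0,1\}$ and $\mu\in H_t$ such that*
$$\limsup_{n\to\infty}\ \mu^n\big[\mathsf{sc}_n(H_{1-t}\mid x)\ge2\,\mathsf{sc}_n(H_t\mid x)\big]=1.$$

On the displayed event, the method does not output the true answer. Let $\mathcal Q^*$ be the problem obtained by taking $m_n=n$. That one problem tests every rule for universality.

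**Theorem 4.2.** *For every rule $\mathcal R$, the following are equivalent:*

1. *some likelihood method that follows $\mathcal R$ solves $\mathcal Q^*$ in chance;*
2. *$\mathcal R$ is universal;*
3. *there is a constant $c$ such that, for every $m$, some member of $\mathcal R$ is $(m,c)$-additive.*

The third condition mentions no statistical notion, and it is often easy to check.

**Corollary 4.1.** *For $\beta\in(0,\infty]$, the rule consisting of all aggregators with exponent $\beta$ in Example 2.1 is universal iff $\beta=1$. For $\beta\ne1$, no choice of priors and weights solves $\mathcal Q^*$ in chance.*

*Moreover, for every sequence of exponents $\beta_n\ne1$, some solvable problem on a compact model defeats all likelihood methods that use those exponents. The same holds for the top-$k_n$ aggregators, for every sequence $k_n$.*

So it does not help to let the exponent tend to one, however quickly, or to sum over a prescribed number of best-fitting worlds, however large.

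A universal rule need not look like a sum. For the rank aggregator, identify $\mathbb N$ with $\{1,\dots,m\}\times\mathbb N$, and let $f_i$ equal $1/k$ at $(i,k)$ and zero elsewhere. Then
$$N\Big(\sum_i a_if_i\Big)=\sup_{y>0}\ y\sum_i\lfloor a_i/y\rfloor=\sum_i a_i,$$
so that aggregator alone is a universal rule. For decomposable rules, however, universality forces exact additivity.

**Corollary 4.2.** *If $\mathcal R$ is decomposable and universal, then $N(f+g)=N(f)+N(g)$ for all $N\in\mathcal R$ and all $f,g$ with disjoint supports. Hence every member of $\mathcal R$ acts on simple functions by integration against a finitely additive measure.*

The sample space in Theorem 4.1 is as small as possible.

**Proposition 4.1.** *If $\Omega$ is finite, then every solvable problem is solved almost surely by a likelihood method that uses only the aggregator $\sup$.*

## 5 Related Work

Topological criteria for statistical learnability were given by Dembo and Peres [9] and by Genin and Kelly [11]. Boeken, Skapinakis, Genin and Mooij [5] extend them to arbitrary models on separable metric spaces, using tests with open decision regions. None of those criteria prescribes how a method uses likelihoods. The question of universality is borrowed from [2]. For prediction, Ryabko [17] shows that Bayesian mixtures suffice for every class of processes on a finite alphabet. Our concern is the necessity of summation, and we know of no earlier classification of the universal rules.

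Bahadur [1], Le Cam [13], and Brand and Hendrey [7] give examples in which maximum likelihood or related estimators are inconsistent. Freedman [10] gives inconsistent priors on a countable sample space. The idea that rare observations can outweigh the rest of the sample goes back to [1] and [10]. Theorem 4.1 differs in its quantifiers: the model is fixed first, and it defeats every insufficiently additive aggregator under every choice of weights.

Posteriors with exponent below one are known to be consistent under Kullback–Leibler conditions on prior mass alone [4, 20]. Under such conditions the ordinary posterior can fail to be Hellinger consistent [3]. Corollary 4.1 shows that the comparison reverses when the priors may be chosen freely.

Lemma A.2 belongs to the tradition of Krivine [12], Maurey and Pisier [14], and Pisier [16], who find copies of $\ell_p^m$ inside normed spaces. The idea of producing such copies from heavy-tailed random vectors comes from that literature. Our aggregators need not be convex, and the required concentration is supplied by an inequality of Talagrand [18]. The sufficiency half of Theorem 4.2 adapts Wald's complete class argument [19] and Nobel's blocking argument [15]. Decomposability is an axiom in the style of Cox [8]. Bohnenblust [6] showed that, for lattice norms, it leads to the family of $\ell_p$ sums; Corollary 4.2 uses his multiplicative argument, with reliability selecting $p=1$.

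## 6 Conclusion

On precompact discrete models, the verifiability and solvability theorems of Genin and Kelly survive restriction to a rule exactly when that rule can add. Propositional information imposes no such requirement. The result concerns deterministic methods that use the likelihood of the whole sample, and its positive half allows the weights to vary with the sample size. We have not determined which rules are universal over all models, precompact or not, although condition 3 of Theorem 4.2 remains necessary there.

## A Proofs and Lemmas

### A.1 Aggregators That Cannot Add

**Lemma A.1** (Talagrand [18, Theorem 3.1.1], with $q=2$). *Let $S$ be finite, and let $P$ be the law on $\mathbb N^S$ of independent, identically distributed coordinates. For $E\subseteq\mathbb N^S$ with $P(E)>0$, put*
$$d(x)=\min_{y,y'\in E}\#\{s:x_s\notin\{y_s,y'_s\}\}.$$
*Then $P[d\ge k]\le2^{-k}P(E)^{-2}$.*

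The sum of $M$ independent variables with tail $1/y$ is typically of order $M\log M$. The next lemma shows that an aggregator that cannot add misses the logarithm.

**Lemma A.2.** *For every $m\in\mathbb N$ and $\theta\in(0,1)$, there is a constant $B=B(m,\theta)$ with the following property. Let $N$ be a finite-valued $C$-aggregator on a finite set $S$, with $C\le m$, that is not $(m,12C^3)$-additive. Put*
$$\sigma=N(\mathbf 1_S)+\sum_{s\in S}N(\mathbf 1_s).$$
*Let $X=(X_s)_{s\in S}$ have independent, nonnegative, countably valued coordinates, with $P[X_s\ge y]\le1/y$ for all $y>0$. Then $P[N(X)>B\sigma]\le\theta$.*

*Proof.* If $\sigma=0$, then $N$ vanishes, so assume $\sigma>0$. Set
$$\delta=\frac{\theta}{4(2m+1)^m},\qquad k=\lceil3\log_2(1/\delta)\rceil,\qquad B_0=\max\{m^k/\delta,\ 2m^4\},\qquad B=2B_0.$$
Let the $\xi_s$ be independent positive integers with $P[\xi_s\ge r]=1/r$ for $r=1,2,\dots$. Then $P[\xi_s\ge y]\le1/y$ for $y>0$, and $P[\xi_s\ge y]\ge1/(2y)$ for $y\ge1$. Hence $2\xi_s$ stochastically dominates every variable whose tail is at most $1/y$.

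For vectors with independent coordinates, coordinatewise stochastic domination passes to $N$, by coupling and A1. It therefore suffices to show that $P[N(\xi)>B_0\sigma]\le\theta$.

*Concentration.* Let $\tau$ be least such that $P[N(\xi)\le\tau]\ge\delta$. Then
$$P[N(\xi)<\tau]\le\delta.\tag{1}$$
Apply Lemma A.1 to $E=\{y\in\mathbb N^S:N(y)\le\tau\}$. Except with probability $2^{-k}\delta^{-2}\le\delta$, there are $y,y'\in E$ and a set $R$ of fewer than $k$ coordinates such that $\xi\le(y\vee y')\vee(\xi\mathbf 1_R)$.

By the union bound, except with probability $\delta$, we also have $N(\mathbf 1_s)\xi_s\le\sigma/\delta$ for all $s$. When both events occur, A3 gives $N(\xi)\le C\max\{C\tau,\ C^{k-1}\sigma/\delta\}$. Thus
$$P\big[N(\xi)>\max\{C^2\tau,B_0\sigma\}\big]\le2\delta.\tag{2}$$
If $C^2\tau\le B_0\sigma$, we are done. Suppose instead that $C^2\tau>B_0\sigma$. Since $C\le m$, this implies $\tau>2Cm\sigma$. We show that $N$ is then $(m,12C^3)$-additive, a contradiction.

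*Random splitting.* Give each $s$ an independent, uniformly distributed colour $\chi_s\in\{1,\dots,m\}$, and let
$$f_i(s)=m\,\xi_s\,\mathbf 1[\chi_s=i].$$
These functions have disjoint supports. Fix a probability vector $a$, and let $Y=\sum_i a_if_i$. Its coordinates $Y_s=ma_{\chi_s}\xi_s$ are independent. Averaging the tail bounds for $\xi_s$ over the colour gives
$$P[Y_s\ge y]\le\frac1y\quad(y>0),\qquad P[Y_s\ge y]\ge\frac1{2y}\quad(y\ge m).$$
So $2\xi_s$ stochastically dominates $Y_s$, and $2(Y_s\vee m)$ stochastically dominates $\xi_s$.

By (2), $N(Y)\le2C^2\tau$ except with probability $2\delta$. By (1), except with probability $\delta$,
$$\tau\le2N(Y\vee m\mathbf 1_S)\le2C\max\{N(Y),m\sigma\},$$
which forces $N(Y)\ge\tau/(2C)$.

*All coefficients at once.* Since $3\delta(2m+1)^m<1$, some realization of $f_1,\dots,f_m$ satisfies
$$\frac{\tau}{2C}\sum_i b_i\le N\Big(\sum_i b_if_i\Big)\le2C^2\tau\sum_i b_i$$
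for every $b\in\{0,1,\dots,2m\}^m$. Now let $a\ge0$ be any vector with $\sum_i a_i=2m$. Rounding its entries down leaves a sum of at least $m$, and rounding them up gives a sum of at most $3m$. By A1,
$$\frac{\tau m}{2C}\le N\Big(\sum_i a_if_i\Big)\le6C^2\tau m.$$
By A2, the functions $(4C/\tau)f_i$ witness $(m,12C^3)$-additivity. ∎

### A.2 A Finite Obstruction

We next arrange finitely many distributions in three levels. To treat them all fairly, an aggregator that cannot add must increase the total weight by a factor of order $\log M$ from each level to the next. But the last level can outweigh the first by only one such factor.

**Lemma A.3.** *Let $m\in\mathbb N$, $K\ge1$ and $0<\eta<1/4$. There are a finite set $Z$, a finite set $V=V_0\sqcup V_1$ with both parts nonempty, and distinct, everywhere positive probability measures $(\nu_v)_{v\in V}$ on $Z$, with the following property.*

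*Let $N$ be a $C$-aggregator on $V$, with $C\le m$, that is not $(m,12C^3)$-additive. Put*
$$g_t(z)=N\big(v\mapsto\mathbf 1_{V_t}(v)\,\nu_v(z)\big).$$
*Then there are $t\in\{0,1\}$ and $v\in V_t$ such that $\nu_v[g_{1-t}\ge Kg_t]\ge1-4\eta$.*

*Proof.* Write $\ell_k=1+\frac12+\dots+\frac1k$, and set
$$K'=4mK,\qquad B=B(m,\eta^2/2),\qquad E_1=\frac{BK'^2}{\eta^2},\qquad E_2=\frac{K'\ln(e/\eta)}{\eta}.$$
Choose $M\ge2$ so large that, with $D=(M+1)^2$,
$$E_1^2E_2\,\ell_D\le\ell_M^2/2.\tag{3}$$
This is possible because $\ell_M$ and $\ell_D$ are both of order $\log M$.

*The nodes.* The elements of $V$ are the nodes of a forest with levels $0,1,2$. Each node has a *type*, $0$ or $1$, and $V_t$ is the set of nodes of type $t$. Level $0$ consists of two roots $r_0,r_1$, of types $0,1$. Each node $u$ on level $0$ or $1$ has $M+1$ children: a set $S_u$ of $M$ children of the opposite type, and one child $u^*$ of its own type. Let $L_t$ be the set of level-$2$ nodes of type $t$. By symmetry, $|L_t|=D$.

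*The points.* For a set $S$ of $k$ nodes, let $Z(S)=\{1,\dots,k\}^S$, with uniform measure $U_S$. For $s\in S$, put $X_s(z)=k/z_s$. Under $U_S$, these variables are independent, are at most $k$, have mean $\ell_k$, and satisfy $U_S[X_s\ge y]\le1/y$. Let $U_S^s$ be the probability measure with density $X_s/\ell_k$ with respect to $U_S$.

Let $Z$ be the disjoint union of $Z(L_0)$, $Z(L_1)$ and, for each node $u$ on level $0$ or $1$, the set $Z(S_u)$ and one further point $o_u$.

*The measures.* Each node $v$ has a *main part* $p_v^0$ and two *side parts* $p_v^1,p_v^2$.

- The main part is $U_{L_{1-t}}$ if $v=r_t$. It is $U^v_{S_u}$ if $v\in S_u$. It is the point mass at $o_u$ if $v=u^*$.
- The first side part is $U_{S_v}$ if $v$ is on level $0$ or $1$. It is $U^v_{L_t}$ if $v\in L_t$.
- The second side part is the point mass at $o_u$ if $v\in S_u$. Otherwise it equals the main part.

Let
$$p_v=(1-2\eta)p_v^0+\eta p_v^1+\eta p_v^2,\qquad\nu_v(z)=(1-\delta)p_v(z)+\delta/|Z|,$$
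where $\delta\in(0,\eta]$ is fixed below. The main parts are distinct, and each is the conditional law of $p_v$ on the piece of $Z$ that carries most of its mass. So the $\nu_v$ are distinct.

The measures $p_v$ charge the pieces of $Z$ as follows. In each row, the two entries belong to opposite types, and no other node contributes.

| Piece | One node | Nodes of the opposite type |
|---|---|---|
| $o_u$ | $u^*$, with mass $1-\eta$ | each $s\in S_u$, with mass $\eta$ |
| $Z(S_u)$ | $u$, with $\eta U_{S_u}$ | each $s\in S_u$, with $(1-2\eta)U^s_{S_u}$ |
| $Z(L_t)$ | $r_{1-t}$, with $(1-\eta)U_{L_t}$ | each $v\in L_t$, with $\eta U^v_{L_t}$ |

Below, $O(\delta)$ denotes a quantity bounded by $\delta$ times a constant that depends only on $m,K,\eta,M$.

*Normalization.* If $N(\mathbf 1_V)=0$, both scores vanish and the conclusion holds. If $N(\mathbf 1_V)=\infty$, then $N(\mathbf 1_v)=\infty$ for some $v$, by A3. The score of that node's type is then infinite everywhere, and any node of the other type satisfies the conclusion. So we may assume $N(\mathbf 1_V)=1$.

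Put $\omega_v=N(\mathbf 1_v)$, and let $T_d$ be the sum of the $\omega_v$ on level $d$. By A3,
$$T_0+T_1+T_2\ge m^{-|V|}.\tag{4}$$
Define $\bar g_t$ like $g_t$, with $p_v$ in place of $\nu_v$. Since $p_v/2\le\nu_v\le2(p_v\vee\delta)$,
$$\bar g_t/2\le g_t\le2m(\bar g_t+\delta).$$

Suppose that the conclusion fails. Since $(1-\delta)(1-2\eta)(1-\eta)\ge1-4\eta$, every $v\in V_t$ has $p_v^0[g_{1-t}<Kg_t]>\eta$. Therefore
$$p_v^0\big[\bar g_{1-t}\le K'(\bar g_t+\delta)\big]>\eta\qquad\text{for all }t\text{ and all }v\in V_t.\tag{5}$$
We apply (5) to the three rows of the table.

*The point $o_u$.* For $v=u^*$, (5) gives $\eta N(\mathbf 1_{S_u})\le K'(\omega_{u^*}+\delta)$. Since $K'/\eta\ge1$,
$$\sigma_u:=N(\mathbf 1_{S_u})+\sum_{s\in S_u}\omega_s\ \le\ \frac{K'}{\eta}\Big(\delta+\sum_{v\text{ a child of }u}\omega_v\Big).\tag{6}$$

*The set $Z(S_u)$.* Regard $X(z)=(X_s(z))_{s\in S_u}$ as a function on $V$ that vanishes outside $S_u$. Let $G$ be the set of $z\in Z(S_u)$ for which
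$$\eta\,\omega_u\le K'\Big(\frac{N(X(z))}{\ell_M}+\delta\,|Z(S_u)|\Big).$$
By (5), $U^s_{S_u}(G)>\eta$ for every $s\in S_u$.

Let $\bar X=\sum_sX_s/(M\ell_M)$, and take expectations under $U_{S_u}$. Averaging over $s$ gives $\mathbb E[\mathbf 1_G\bar X]>\eta$. Independence and the bound $\mathbb EX_s^2\le M\ell_M$ give $\mathbb E\bar X^2\le2$. By Cauchy–Schwarz, $U_{S_u}(G)>\eta^2/2$.

The restriction of $N$ to $S_u$ satisfies the hypotheses of Lemma A.2. Hence some $z\in G$ has $N(X(z))\le B\sigma_u$. Insert this into the definition of $G$, use (6), and sum over the nodes $u$ on level $d$:
$$T_d\le\frac{E_1}{\ell_M}\,T_{d+1}+O(\delta)\qquad(d=0,1).\tag{7}$$

*The set $Z(L_t)$.* By A1, on this set
$$\bar g_t\ge\frac{\eta\,\max_{v\in L_t}\omega_vX_v}{\ell_D\,|Z(L_t)|}.$$
So (5), applied to $r_{1-t}$, shows that with $U_{L_t}$-probability greater than $\eta$,
$$\max_{v\in L_t}\omega_vX_v\le y,\qquad\text{where }y=\frac{K'\ell_D}{\eta}\big(\omega_{r_{1-t}}+\delta\,|Z(L_t)|\big)>0.$$
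For each $v\in L_t$,
$$U_{L_t}[\omega_vX_v\le y]=U_{L_t}\Big[z_v\ge\frac{D\omega_v}{y}\Big]\le\max\Big\{0,\ 1+\frac1D-\frac{\omega_v}{y}\Big\}\le\exp\Big(\frac1D-\frac{\omega_v}{y}\Big).$$
By independence, $\eta<\exp(1-\sum_{v\in L_t}\omega_v/y)$, so $\sum_{v\in L_t}\omega_v\le y\ln(e/\eta)$. Adding the two types gives
$$T_2\le E_2\,\ell_D\,T_0+O(\delta).\tag{8}$$

*The contradiction.* By (3), (7) and (8), $T_0\le T_0/2+O(\delta)$. Thus $T_0=O(\delta)$. Then $T_2=O(\delta)$ by (8), and $T_1=O(\delta)$ by (7). The constants do not depend on $N$, so $\delta$ can be fixed in advance small enough to contradict (4). ∎

### A.3 The Lower Bound

*Proof of Theorem 4.1.*

*The model.* For $j=1,2,\dots$, we recursively choose a system $(Z_j,V^j,\nu^j)$ from Lemma A.3. Let $\rho_j>0$ be the least of the numbers $\nu^l_v(z)$ with $l<j$, taking $\rho_1=1$, and put $\kappa_j=4^{-j-1}\rho_j$. The $j$th system has parameters
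$$m=\max_{n\le j}m_n,\qquad K=2\kappa_j^{-j},\qquad\eta=\frac1{8j}.$$

Let $\Omega=\{0,1\}\times\bigsqcup_jZ_j$, and call $\{0,1\}\times Z_j$ the $j$th *block*. A world is specified by a type $t\in\{0,1\}$, nodes $v_j\in V_t^j$, and block masses $\varepsilon_j$ satisfying
$$\sum_j\varepsilon_j=1,\qquad4^{-j}\le\varepsilon_j\le7j^{-7/4}.\tag{9}$$
For $z\in Z_j$, it assigns
$$\mu(t,z)=\tfrac34\,\varepsilon_j\,\nu^j_{v_j}(z),\qquad\mu(1-t,z)=\tfrac14\,\varepsilon_j\,\nu^j_{v_j}(z).$$
Let $H_t$ be the set of worlds of type $t$, and let $W^*=H_0\cup H_1$.

The upper bounds in (9) are summable. Hence the parameter set is compact in the product topology, and $\mu$ depends continuously on the parameters in total variation. So $W^*$ is compact. The node $v_j=v_j(\mu)$ is a continuous function of $\mu$, because the measures $\nu^j_v$ are distinct.

The first coordinate of an observation is a coin with bias $1/4$ under $H_0$ and $3/4$ under $H_1$. So both hypotheses are clopen. By Hoeffding's inequality, majority vote errs with chance at most $e^{-n/8}$. That proves part 1.

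*One rare observation controls the scores.* Fix a likelihood method. Call $n$ *deficient* iff $C_n\le m_n$ and $N_n$ is not $(m_n,12C_n^3)$-additive. For deficient $n$ and $j>n$, define a $C_n$-aggregator on $V^j$ by
$$N^{n,j}(f)=N_n\big(\iota\mapsto w_n(\iota)\,f(v_j(\mu_\iota))\big).$$
Functions with disjoint supports pull back to functions with disjoint supports. So $N^{n,j}$ is not $(m_n,12C_n^3)$-additive, and Lemma A.3 applies to it. Let $g_0,g_1$ be the associated scores, and let $t(n,j)$ and $v(n,j)$ be the type and node that the lemma supplies.

Suppose that $x\in\Omega^n$ has exactly one observation $(b,z)$ in block $j$, and all its other observations in earlier blocks. In every world $\mu$, each earlier observation has probability between $\kappa_j$ and $1$. Also, $\mu(b,z)/\nu^j_{v_j(\mu)}(z)$ lies between $\kappa_j$ and $1$. Since $n<j$,
$$\kappa_j^j\,\nu^j_{v_j(\mu)}(z)\le\mu^n(x)\le\nu^j_{v_j(\mu)}(z).$$
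By A1 and A2, $\kappa_j^jg_t(z)\le\mathsf{sc}_n(H_t\mid x)\le g_t(z)$ for both types $t$. Consequently,
$$g_{1-t}(z)\ge2\kappa_j^{-j}g_t(z)\quad\Longrightarrow\quad\mathsf{sc}_n(H_{1-t}\mid x)\ge2\,\mathsf{sc}_n(H_t\mid x).\tag{10}$$

*The world in which the method fails.* For each deficient $n$, there is a set $J_n$ of $n$ integers in $(n,3n]$ on which $t(n,j)$ has a constant value $t(n)$. Choose a type $t$ and deficient sample sizes $n_1<n_2<\cdots$ with
$$t(n_k)=t,\qquad n_1\ge16,\qquad n_{k+1}\ge n_k^4.$$
The sets $J_{n_k}$ are disjoint. For $j\in J_{n_k}$, put $v_j=v(n_k,j)$ and $\varepsilon_j=n_k^{-7/4}$. For every other $j$, choose $v_j\in V^j_t$ arbitrarily, and put $\varepsilon_j=4^{-j}$ if $j\ge2$. Give the remaining mass to block $1$.

These masses satisfy (9), because $3^{7/4}<7$ and $\sum_kn_k^{-3/4}\le1/4$. They define a world $\mu\in H_t$.

Draw $n=n_k$ observations from $\mu$.

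- The chance that none falls in a block of $J_n$ is at most $\exp(-n^{1/4})$.
- The chance that two fall in the same block of $J_n$ is at most $n\cdot n^2\cdot n^{-7/2}=n^{-1/2}$.
- The chance that one falls in a block $j>n$ outside $J_n$ is at most $n(4^{-n}+2n^{-3})$.

So, with chance tending to one, the highest occupied block $j$ belongs to $J_n$ and contains exactly one observation $(b,z)$. Conditionally on the block numbers of all the observations, $z$ has law $\nu^j_{v(n,j)}$. By Lemma A.3, the antecedent of (10) then holds with chance at least $1-1/(2j)\ge1-1/(2n)$. That proves part 2. ∎

### A.4 Universality

For a method $\lambda$ and a problem $\mathcal Q$, write $e_n(\mu)=\mu^n[\lambda_n\ne\mathcal Q_\mu]$. A verifier of $H$ is regarded as a method for $\{H,H^{\mathsf c}\}$ by reading its output $W$ as $H^{\mathsf c}$. We leave aside the trivial cases $H=\varnothing$ and $H=W$.

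**Lemma A.4.** *Every solvable problem has a method with $\sum_ne_n(\mu)<\infty$ in every world. If $H$ is open and $\alpha>0$, the method for $\{H,H^{\mathsf c}\}$ can also be chosen so that $\sum_ne_n(\mu)\le\alpha$ for all $\mu\notin H$.*

*Proof.* By Theorem 3.1, start from a solution in chance, or from a $1/4$-verifier in chance of $H$. At sample size $n$, apply it to $k=\lfloor\sqrt n\rfloor$ disjoint subsamples of size $k$, and output the answer that has a strict majority. If there is none, output $W$, or $H^{\mathsf c}$ in the second case.

Whenever the error at size $k$ is at most $1/4$, Hoeffding's inequality bounds the new error by $e^{-k/8}$, which is summable in $n$. That bound applies eventually in every world. In the second case it applies at every $n$ throughout $H^{\mathsf c}$, so it remains only to output $H^{\mathsf c}$ at sufficiently many initial sample sizes. ∎

**Lemma A.5.** *Fix a method, a sample size $n$, a nonempty finite set $F\subseteq W$, and $\gamma>0$. For $\pi\in[1,\infty)^F$ and $A\in\mathcal Q$, write*
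$$P_A(x)=\sum_{\mu\in F\cap A}\pi(\mu)\mu^n(x),\qquad P=\sum_AP_A,\qquad q_A=P_A/P.$$
*There is a $\pi$ such that $\mathbb E_{\mu^n}(1-q_{\mathcal Q_\mu})^2\le2(e_n(\mu)+\gamma)$ for all $\mu\in F$.*

*Proof.* Summing over the samples with $P(x)>0$, a set that does not depend on $\pi$, define
$$\Gamma(\pi)=\frac12\sum_xP(x)\Big(1-\sum_Aq_A(x)^2\Big).$$
For every answer $A'$, we have $\frac12(1-\sum_Aq_A^2)\le1-q_{A'}\le1$. Taking $A'=\lambda_n(x)$ whenever that is an answer gives $\Gamma(\pi)\le\sum_\mu\pi(\mu)e_n(\mu)$.

The derivative of the term for $x$ with respect to $\pi(\mu)$ is
$$\frac12\,\mu^n(x)\sum_A\big(\mathbf 1[A=\mathcal Q_\mu]-q_A(x)\big)^2,$$
which lies in $[0,\mu^n(x)]$. So $\Gamma$ is continuous and can be differentiated term by term.

The function $\sum_\mu\pi(\mu)(e_n(\mu)+\gamma)-\Gamma(\pi)$ is at least $\gamma\sum_\mu\pi(\mu)$, so it attains a minimum on $[1,\infty)^F$. At that point its right derivative in each coordinate is nonnegative. Keeping only the term $A=\mathcal Q_\mu$ gives the claim. ∎

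*Proof of Theorem 4.2.*

*2 implies 1.* The model $W^*$ is compact and $\mathcal Q^*$ is solvable.

*1 implies 3.* Let $C$ be the constant of $\mathcal R$. By Theorem 4.1, all but finitely many of the aggregators $N_n$ of a solution are $(n,12C^3)$-additive. Take $c=12C^3$.

*3 implies 2.* Let $W$ be precompact. Take a method from Lemma A.4, with errors $e_n$, and a summable sequence $\gamma_n>0$. Enumerate the answers.

Choose a finite set $F_n=\{\mu_1,\dots,\mu_m\}$ such that, for every $\mu$ in the first $n+1$ answers, some $\mu'\in F_n\cap\mathcal Q_\mu$ is within $\gamma_n/n$ of $\mu$ in total variation. The probabilities that $\mu^n$ and $\mu'^n$ assign to any event then differ by at most $\gamma_n$. Obtain $\pi$ from Lemma A.5, applied to $F_n$ and $\gamma_n$.

Choose an $(m,c)$-additive $N_n\in\mathcal R$, with witnesses $f_1,\dots,f_m$. Assign the world $\mu_i$ to the indices in the support of $f_i$, and $\mu_1$ to all remaining indices. Use the weights $w_n=\sum_i\pi(\mu_i)f_i$. Then, for every answer $A$,
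$$P_A(x)\le\mathsf{sc}_n(A\mid x)\le cP_A(x).$$
If $1-q_A<1/(c+1)$, then $P_A>c(P-P_A)$, so this likelihood method outputs $A$.

By Markov's inequality, its error in a world $\mu'\in F_n$ is at most $2(c+1)^2(e_n(\mu')+\gamma_n)$. Hence its error in any world $\mu$ of the first $n+1$ answers is at most
$$\gamma_n+2(c+1)^2\big(e_n(\mu)+2\gamma_n\big)\le5(c+1)^2\big(e_n(\mu)+\gamma_n\big).\tag{11}$$
The errors are therefore summable in every world, and the Borel–Cantelli lemma gives U2.

For the problem $\{H,H^{\mathsf c}\}$ with $H$ open, (11) holds at every $n$. By Lemma A.4 and the choice of the $\gamma_n$, its sum can be made at most $\alpha$ throughout $H^{\mathsf c}$. That gives U1. ∎

### A.5 Consequences

*Proof of Corollary 4.1.* The ordinary sum is $(m,1)$-additive for every $m$, so the rule with $\beta=1$ is universal.

Witnesses to $(m,c)$-additivity satisfy $1\le N(f_i)\le c$ and $m\le N(\sum_if_i)\le cm$. For exponent $\beta$, disjointness gives $m^{1/\beta}\le N(\sum_if_i)\le c\,m^{1/\beta}$. Hence
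$$m^{|1-1/\beta|}\le c.$$
For $\beta\ne1$, condition 3 of Theorem 4.2 fails, and so do conditions 1 and 2.

Given exponents $\beta_n\ne1$, put $C_n=2^{1/\beta_n}$. Apply Theorem 4.1 with $m_n\ge C_n$ so large that $m_n^{|1-1/\beta_n|}>12C_n^3$.

The top-$k$ aggregator satisfies $\sup f\le N(f)\le k\sup f$, so $(m,c)$-additivity implies $m\le ck$. Apply Theorem 4.1 with $C_n=2$ and $m_n>96k_n$. ∎

*Proof of Corollary 4.2.* Let $c$ be as in Theorem 4.2. By rescaling the witnesses, for each $k$ we find an $N\in\mathcal R$ and functions $f_1,\dots,f_k$ with disjoint supports and $N(f_i)=1$, such that $\varphi(k)=N(f_1+\dots+f_k)$ lies in $[k/c,\,ck]$.

By decomposability, $\varphi(k)$ is the same for every member of $\mathcal R$ and every choice of $k$ disjointly supported functions of score one. Grouping $kl$ such functions into $k$ groups of $l$, and using A2, gives $\varphi(kl)=\varphi(k)\varphi(l)$. Thus $k^r/c\le\varphi(k)^r\le ck^r$ for all $r$, so $\varphi(k)=k$.

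It follows that, for positive integers $k$ and $l$,
$$k\oplus l=\varphi(k)\oplus\varphi(l)=\varphi(k+l)=k+l.$$
The map $(a,b)\mapsto a\oplus b=N(af_1+bf_2)$ is homogeneous and monotone. So it equals $a+b$ for positive rationals, and then for all finite $a,b\ge0$. Infinite scores are covered by A1. The measure in the statement is $E\mapsto N(\mathbf 1_E)$. ∎

*Proof of Proposition 4.1.* By Theorem 3.1, $W$ is covered by relatively closed sets $F_1,F_2,\dots$, each contained in an answer. Let the *rank* $r(\nu)$ be the least $k$ with $\nu\in F_k$. Take $I_n=W$ and $w_n(\nu)=\exp(-r(\nu)\sqrt n)$. Up to a term that does not depend on $\nu$, the logarithm of the weighted likelihood is
$$-n\,\mathrm{KL}(\hat\mu_n\|\nu)-r(\nu)\sqrt n,$$
where $\hat\mu_n$ is the empirical distribution.

In world $\mu$, almost surely $n\,\mathrm{KL}(\hat\mu_n\|\mu)=O(\log\log n)$, by the bound $\mathrm{KL}\le\chi^2$ and the law of the iterated logarithm. So all worlds of higher rank fall short of $\mu$ by at least $\sqrt n-O(\log\log n)$. The worlds of lower rank form a closed set that omits $\mu$. By Pinsker's inequality, they eventually fall short by an amount linear in $n$, uniformly. All worlds of equal rank belong to $\mathcal Q_\mu$. Hence $\mathcal Q_\mu$ eventually has the strictly greatest score. ∎
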